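\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\supp}{supp}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On the sharp sample complexity of Fourier compressed sensing with shearlets: curved versus flat edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many Fourier samples does shearlet $\ell^1$-analysis minimization need to recover a cartoon-like image at the accuracy guaranteed for $s$-term shearlet approximation? Alberti, Felisi and G\"uleken recently obtained the sufficient condition $m\gtrsim s^2$, under unverified assumptions on the frame. We determine the answer, up to logarithmic factors, for smooth bandlimited Parseval shearlets on the torus.

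The answer depends on how flat the edge can be. It is $s$ if the curvature never vanishes, $s^{6/5}$ if simple inflection points are allowed, $s^{(4q-6)/(2q-1)}$ if the edge may have contact of order $q\geq3$ with its tangent, and $s^2$ for general $C^2$ edges. A single isotropic random sampling pattern attains all these rates, with the usual unweighted $\ell^1$ norm and in the presence of noise. The lower bounds hold for every sampling pattern.

The upper bounds follow from an estimate showing that the error of the $\ell^1$ minimizer is localized in direction. The lower bounds follow from comparing two images whose shearlet coefficients have opposite signs.
\end{abstract}

\section{Introduction}

\subsection{Fourier sampling and sparsity}

In compressed sensing, a signal is reconstructed from incomplete linear data by choosing, among all candidates that explain the data, one whose coefficients in a sparsifying system have least $\ell^1$ norm \cite{FR}. When the data are Fourier coefficients, as in magnetic resonance imaging, the required number $m$ of samples depends on the sparsity and also on how the system is distributed in frequency. For wavelets, sampling the frequency $n$ with probability proportional to $\|n\|^{-2}$ makes $m$ proportional to the sparsity, up to logarithms \cite{KW}.

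\subsection{Compressed sensing with shearlets}

A cartoon-like image is a function that is $C^2$ away from a $C^2$ edge. Up to logarithms, $s$ curvelets or shearlets approximate it with $L^2$ error $s^{-1}$ \cite{CD,GL07,KL11}, while wavelets need $s^2$ terms for the same accuracy. One would like to know whether this accuracy can be reached from about $s$ Fourier samples.

Alberti, Felisi and G\"uleken \cite{AFG} study this question through the recovery theorem of Krahmer, Needell and Ward for Parseval frames \cite[Corollary 2.9]{KNW}. They prove that the local coherence of shearlets decays like $\|n\|^{-3/4}$, and they arrive at the condition
\begin{equation}\label{eq:quadratic}
m\gtrsim s^2 .
\end{equation}
Their derivation assumes that the localization factor is bounded and that the balancing property holds at the best possible bandwidth. Moreover, \eqref{eq:quadratic} is a sufficient condition, so it leaves open whether the minimization really needs that many samples. The multilevel theory of \cite{AHPR,Poon} takes the distribution of the coefficients into account, but for frames it involves further quantities that are hard to estimate for shearlets \cite[Appendix A]{AFG}.

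The closest positive result is due to Kutyniok and Lim \cite{KL18}. For edges of non-vanishing curvature they obtain the error $m^{-1+\delta}$, where $\delta>0$ can be made small by choosing smoother generators. They use dualizable shearlets, directional sampling, and a separate $\ell^1$ problem for each shear. The observation that curvature spreads the significant coefficients evenly among the shears, which we also use, is theirs. For isotropic models, near-optimal rates from Fourier samples are proved in \cite{ABK,Siegel}.

\subsection{Main contributions}

We consider the standard analysis problem, in which the unweighted $\ell^1$ norm of all shearlet coefficients is minimized at once. We say that an edge has type $q$ if its curvature has finitely many zeros, each of order at most $q-2$; type $\infty$ means no restriction. Theorem~\ref{thm:main} shows that the worst-case error for the best set of $m$ frequencies lies between $c\,m^{-\beta_q}$ and $Cm^{-\beta_q}(\log m)^7$, with the following exponents.
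\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcc}
\hline
Edge & Type & $\beta_q$ & Samples for error $s^{-1}$\\
\hline
non-vanishing curvature & $q=2$ & $1$ & $s$\\
simple inflection points & $q=3$ & $5/6$ & $s^{6/5}$\\
finite order of contact & $3\leq q<\infty$ & $\frac{2q-1}{4q-6}$ & $s^{(4q-6)/(2q-1)}$\\
general $C^2$ edge & $q=\infty$ & $1/2$ & $s^2$\\
\hline
\end{tabular}
\end{center}
The last row establishes \eqref{eq:quadratic} with no assumption on localization or balancing, and proves that it is necessary. The first row improves \eqref{eq:quadratic} to a linear bound for curved edges. Compared with \cite{KL18}, it has a logarithmic loss in place of $m^\delta$ and uses the standard reconstruction. To our knowledge, the intermediate exponents and the lower bounds for $q\geq3$ have no counterpart in the literature.

The main difficulty in the upper bounds is that neighbouring shearlet windows overlap, so an error made in one direction could move to any other. Proposition~\ref{prop:local} limits this effect, and leads to a recovery estimate for general signals (Theorem~\ref{thm:recovery}).

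\subsection{Structure of the paper}

Section~\ref{sec:setting} fixes the setting and states the results. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Appendix~\ref{app} contains the estimates that we need for the coefficients of cartoon-like images.

\section{Compressed sensing with shearlet frames}\label{sec:setting}

We identify $\T^2=\R^2/\Z^2$ with $[-\frac12,\frac12)^2$ and write $\hat f(n)=\int_{\T^2}f(x)e^{-2\pi\ii nx}\,dx$. Frequencies are row vectors and positions are column vectors. Directions belong to $\R/\pi\Z$, with distance $|\theta-\theta'|$. Implied constants may depend on the windows $W,v$ below and, in statements about cartoon-like images, on $A$ and $q$.

\subsection{Shearlet setting}

We use a periodic version of the smooth Parseval shearlets of Guo and Labate \cite{GL13}, with the boundary shearlets translated by the same rule as the interior ones. Fix $b<\frac12$ and nonnegative functions $W\in C^\infty(\R^2)$ and $v\in C^\infty(\R)$. We assume that $v$ is even, that $W$ is invariant under sign changes and exchange of the coordinates, and that
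\begin{gather*}
\supp W\subseteq\{\tfrac1{16}\leq\|\xi\|_\infty\leq b\},\qquad \sum_{j\in\Z}W(4^{-j}\xi)^2=1\quad(\xi\neq0),\\
\supp v\subseteq[-1,1],\qquad \sum_{\ell\in\Z}v(t-\ell)^2=1 .
\end{gather*}
Scale $j$ corresponds to frequencies of size $4^j$, that is, to scale $2j$ in \cite{AFG}.

\begin{definition}[Shearlet frame]
For $j\geq1$, the set $\Lambda_j$ of \emph{wedges} consists of the triples $(j,\ell,1)$ with $|\ell|\leq2^j$ and $(j,\ell,2)$ with $|\ell|<2^j$. For $w=(j,\ell,1)$ set
\[
T_w=\begin{pmatrix}4^j&2^j\ell\\0&2^j\end{pmatrix},\qquad
U_w(\xi)=W(4^{-j}\xi)\cdot
\begin{cases}
v(2^j\xi_2/\xi_1-\ell),&|\xi_2|\leq|\xi_1|,\\
v(2^j\xi_1/\xi_2-\ell),&|\xi_2|>|\xi_1|,\ |\ell|=2^j,\\
0,&\text{otherwise},
\end{cases}
\]
with $U_w(0)=0$, and let $\theta_w$ be the direction of $(1,2^{-j}\ell)$. For $w=(j,\ell,2)$, exchange the two coordinates in $U_w$ and $\theta_w$, and the two columns of $T_w$. The shearlets $\psi_{w,k}$ are defined by
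\[
\hat\psi_{w,k}(n)=8^{-j/2}U_w(n)e^{-2\pi\ii nT_w^{-1}k},\qquad k\in\Z^2/T_w\Z^2 .
\]
We write $D_wf=(\langle f,\psi_{w,k}\rangle)_k\in\C^{8^j}$ and $Df=(\hat f(0),(D_wf)_w)$.
\end{definition}

We will use the following three properties.
\begin{itemize}
\item[(S1)] $\sum_wU_w(n)^2=1$ for $n\in\Z^2\setminus\{0\}$.
\item[(S2)] Consecutive directions $\theta_w$, $w\in\Lambda_j$, are at distance $\asymp2^{-j}$. If $U_w(\xi)\neq0$, then $4^{j-2}\leq\|\xi\|_\infty\leq4^j$ and the direction of $\xi$ is within $O(2^{-j})$ of $\theta_w$.
\item[(S3)] The functions $\hat\Psi_w(\eta):=U_w(\eta T_w)$ are bounded in $C^\infty(\R^2)$ uniformly in $w$, and supported in $R=\{\frac1{32}\leq|\eta_1|\leq b,\ |\eta_2|\leq b\}$.
\end{itemize}
The first two are immediate. For (S3), the angular factor of $\hat\Psi_w$ is $v(\eta_2/\eta_1)$, except on the second piece of a boundary wedge, where it is $v(\eta_2/(\eta_1\pm2^{-j}\eta_2))$. On the support, each denominator has modulus $4^{-j}\|\xi\|_\infty\in[\frac1{16},b]$. The two pieces join smoothly because the assumptions force all derivatives of $v$ to vanish at $0$.

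Thus $\psi_{w,k}$ is the periodization of the real Schwartz function $8^{j/2}\Psi_w(T_wx-k)$, and
\begin{equation}\label{eq:Dw}
D_wf(k)=8^{-j/2}\sum_nU_w(n)\hat f(n)e^{2\pi\ii nT_w^{-1}k},\qquad
\|D_wf\|_2^2=\sum_nU_w(n)^2|\hat f(n)|^2 .
\end{equation}
The second identity holds because, by (S3), the characters of $\Z^2/T_w\Z^2$ occurring in the first are distinct. By (S1), $\|Df\|_2=\|f\|_2$.

\subsection{Compressed sensing setting}

For a finite set $\Omega\subseteq\Z^2$ and exact data, the analysis problem is
\begin{equation}\label{eq:exact}
Q_\Omega(f):=\min\{\|Dg\|_1:\ g\in L^2(\T^2),\ \hat g=\hat f\text{ on }\Omega\}.
\end{equation}
We denote by $P_\Omega f$ the trigonometric polynomial whose Fourier coefficients are $\hat f(n)$ on $\Omega$ and zero elsewhere. It is feasible, so $Q_\Omega(f)\leq\|DP_\Omega f\|_1<\infty$. The minimum is attained by weak compactness and Fatou's lemma, since $\|g\|_2\leq\|Dg\|_1$.

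\begin{definition}[Sampling scheme]\label{def:sampling}
Let $C_0$ be a sufficiently large constant, let $m\geq2C_0$, and let $J$ be the largest integer with $C_0J^42^J\leq m$. Draw $n^{(1)},\dots,n^{(m)}$ independently from the probability distribution
\[
\nu(n)=c_J\|n\|_\infty^{-2},\qquad 1\leq\|n\|_\infty\leq4^J ,
\]
and set $n^{(0)}=0$ and $\Omega=\{n^{(0)},\dots,n^{(m)}\}$.
\end{definition}

Note that $m\asymp J^42^J$ and $c_J\asymp J^{-1}$. Put $Vg=(\hat g(n^{(l)}))_{l=0}^m$. As in \cite{KNW}, we measure noise in the weighted norm
$\|y\|_\nu^2=|y_0|^2+\frac1m\sum_{l=1}^m|y_l|^2/\nu(n^{(l)})$, and we solve
\begin{equation}\label{eq:noisy}
\min_{g\in L^2(\T^2)}\|Dg\|_1\quad\text{subject to}\quad\|Vg-y\|_\nu\leq\varepsilon .
\end{equation}

\begin{definition}[Sparsity in wedges]
Let $s_j=2^{J-j}$ for $j\leq J$ and $s_j=0$ for $j>J$. For $w\in\Lambda_j$, let $\sigma_w(f)$ be the $\ell^1$ distance from $D_wf$ to the vectors with at most $s_j$ nonzero entries. We write $\sigma^{(j)}(f)=(\sigma_w(f))_{w\in\Lambda_j}$.
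\end{definition}

\begin{definition}[Cartoon-like images of type $q$]
For $A\geq1$, the class $\cE_\infty(A)$ consists of the functions $f=f_0+f_1\chi_B$ with $\|f_0\|_{C^2(\T^2)},\|f_1\|_{C^2(\T^2)}\leq1$, where $B\Subset(-\frac12,\frac12)^2$ is an open set with $C^2$ boundary of total length at most $A$ and curvature $|\kappa|\leq A$. For an integer $q\geq2$, the class $\cE_q(A)$ is defined by requiring in addition a set $Z\subseteq\partial B$ of at most $A$ points such that
\[
|\kappa(x)|\geq A^{-1}\min\{1,\operatorname{dist}(x,Z)\}^{q-2},\qquad x\in\partial B\setminus Z,
\]
where the distance is measured along $\partial B$.
\end{definition}

Throughout the paper,
\begin{equation}\label{eq:beta}
\alpha=\frac1{q-1},\qquad \beta_2=1,\qquad \beta_q=\frac{2+\alpha}{4-2\alpha}\quad(3\leq q\leq\infty),
\end{equation}
with $\alpha=0$ for $q=\infty$. These are the exponents in the table above.

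\subsection{The recovery results}

\begin{theorem}\label{thm:recovery}
Sample as in Definition~\ref{def:sampling}. With probability at least $1-e^{-J^3}$, the following holds for all $f\in L^2(\T^2)$ with $Df\in\ell^1$, all $\varepsilon\geq0$ and all $y$ with $\|Vf-y\|_\nu\leq\varepsilon$. Every solution $g$ of \eqref{eq:noisy} satisfies
\begin{equation}\label{eq:recovery}
\|g-f\|_2\lesssim\sqrt J\,\sum_{j\geq1}\min\Big\{2^{(j-J)/2}\|\sigma^{(j)}(f)\|_2,\ \|\sigma^{(j)}(f)\|_1\Big\}+J^{5/2}\varepsilon .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:main}
Let $q\in\{2,3,\dots\}\cup\{\infty\}$.
\begin{enumerate}
\item On the event of Theorem~\ref{thm:recovery}, for every $A\geq1$, every $f\in\cE_q(A)$ and every $y$ with $\|Vf-y\|_\nu\leq\varepsilon$, all solutions $g$ of \eqref{eq:noisy} satisfy
\[
\|g-f\|_2\lesssim m^{-\beta_q}(\log m)^7+\varepsilon(\log m)^{5/2}.
\]
\item There are $A_q,c>0$ with the following property. Let $A\geq A_q$ and $m\geq1$, let $\Omega\subseteq\Z^2$ be any set with $|\Omega|\leq m$, and let $\mathcal R$ be any map that assigns to the data $\hat f|_\Omega$ a solution of \eqref{eq:exact}. Then
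\[
\sup_{f\in\cE_q(A)}\|\mathcal R(\hat f|_\Omega)-f\|_2\geq c\,m^{-\beta_q}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The important feature of \eqref{eq:recovery} is the $\ell^2$ norm over directions. The usual null space argument adds up the errors of all wedges, and corresponds to the second entry of the minimum. For cartoon-like images, that entry gives the rate $m^{-1/2}$ and does not benefit from curvature.
\end{remark}

\section{Recovery estimates for shearlets}\label{sec:upper}

\subsection{Sampling a single wedge}

Our only probabilistic tool is the following result.

\begin{theorem}[{\cite[Theorem 1.1]{BDJR}}]\label{thm:BDJR}
There are absolute constants $c_0,c_1,c_2>0$ with the following property. Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\C^N$ with $\|X\|_\infty\leq H$. Let $\mathcal T\subseteq\{x\in\C^N:\|x\|_1\leq\sqrt t\}$ and $0<\delta<c_2$. If $m\geq c_0\delta^{-2}tH^2\log(eN)\log^2(tH^2/\delta)$, then with probability at least $1-2\exp(-\delta^2m/(tH^2))$,
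\[
\sup_{x\in\mathcal T}\Big|\frac1m\sum_{l=1}^m|\langle x,X_l\rangle|^2-\mathbb E|\langle x,X\rangle|^2\Big|
\leq c_1\delta\Big(1+\sup_{x\in\mathcal T}\mathbb E|\langle x,X\rangle|^2\Big).
\]
\end{theorem}

Set
\[
N_w(h)^2=\frac1m\sum_{l=1}^m\frac{U_w(n^{(l)})^2|\hat h(n^{(l)})|^2}{\nu(n^{(l)})},
\qquad\text{so that}\qquad |\hat h(0)|^2+\sum_wN_w(h)^2=\|Vh\|_\nu^2 .
\]

\begin{lemma}\label{lem:sampling}
With probability at least $1-e^{-J^3}$, for all $j\leq J$, $w\in\Lambda_j$ and $h\in L^2(\T^2)$,
\begin{equation}\label{eq:wedge}
\|D_wh\|_2\leq2^{-8}s_j^{-1/2}\|D_wh\|_1+\sqrt2\,N_w(h).
\end{equation}
\end{lemma}

\begin{proof}
Fix $w$ and draw $n$ from $\nu$. Let $X(k)=8^{-j/2}\nu(n)^{-1/2}e^{2\pi\ii nT_w^{-1}k}$ if $U_w(n)\neq0$, and $X=0$ otherwise. By \eqref{eq:Dw}, $\langle D_wh,X\rangle=\nu(n)^{-1/2}U_w(n)\hat h(n)$. By (S2), it follows that $\mathbb E|\langle D_wh,X\rangle|^2=\|D_wh\|_2^2$, and that we may take $H^2=CJ2^j$.

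Apply Theorem~\ref{thm:BDJR} with $N=8^j$, $t=2^{16}s_j$, an absolute $\delta<c_2$ with $2c_1\delta\leq\frac12$, and
\[
\mathcal T=\{x\in\operatorname{Im}D_w:\ \|x\|_2=1,\ \|x\|_1\leq\sqrt t\}.
\]
Since $tH^2\asymp J2^J$, the condition on $m$ holds for large $C_0$. Outside an event of probability at most $2e^{-cC_0J^3}$, we get $N_w(h)^2\geq\frac12\|D_wh\|_2^2$ whenever $\|D_wh\|_1\leq\sqrt t\|D_wh\|_2$. For the other $h$, the first term in \eqref{eq:wedge} suffices. A union bound over the $O(2^J)$ wedges completes the proof.
\end{proof}

In the rest of this section we assume that \eqref{eq:wedge} holds.

\subsection{Localization of the error}

For $w_0\in\Lambda_i$ and $w\in\Lambda_j$, define
\[
K(w_0,w)=\big(1+2^{i-j}+2^i|\theta_w-\theta_{w_0}|\big)^{-3/2}.
\]
For a bounded function $\rho$, let $M_\rho$ be the Fourier multiplier $\widehat{M_\rho h}=\rho\hat h$. If $g$ is feasible for \eqref{eq:exact}, so is $g-M_\rho(g-f)$. We test minimality against such competitors, in the spirit of Agmon's weighted estimates for elliptic equations.

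The weight $K(w_0,\cdot)$ can change by a fixed factor from one scale to the next, so a symbol $\rho$ of this size cannot be treated as constant on a wedge. We choose it concave in the radial variable, which makes $M_\rho$ diagonally dominant. The argument combines P\'olya's convexity criterion with an idea of Li \cite{Li}, who obtains a strict $L^1$ contraction on frequency-localized functions by changing a symbol near the origin.

\begin{lemma}\label{lem:multiplier}
For every wedge $w_0$ there are a function $\rho\colon\Z^2\to[0,1]$ with $\rho(0)=0$, and numbers $\rho_w\asymp K(w_0,w)$ and $\lambda_w$ with $0\leq\lambda_w\leq8\rho_w\leq8$, such that
\begin{equation}\label{eq:dominant}
\|D_wM_\rho h-\lambda_wD_wh\|_1\leq\big(\lambda_w-\tfrac18\rho_w\big)\|D_wh\|_1
\end{equation}
for all $w$ and all $h\in L^2(\T^2)$. The implied constants do not depend on $w_0$ or $w$.
\end{lemma}

\begin{proof}
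Let $w_0\in\Lambda_i$, and let $\delta\in(0,1]$ be a constant to be chosen. For $\xi\neq0$ with modulus $r$ and direction $\theta$, set
\[
P(\xi)=4^{-i}+\delta^4\sin^2(\theta-\theta_{w_0})+\frac1{\delta^{-2}+r},\qquad \rho(\xi)=\big(4^iP(\xi)\big)^{-3/4}\leq1 .
\]
Fix $w=(j,\ell,1)$; the other cone is symmetric. Write $\xi=\eta T_w$ with $\frac1{64}\leq|\eta_1|\leq\frac12$ and $|\eta_2|\leq\frac12$. In the variables $t=|\eta_1|$ and $z=\eta_2/\eta_1$,
\[
\theta=\arctan\big(2^{-j}(\ell+z)\big),\qquad r=4^jt\sqrt{1+4^{-j}(\ell+z)^2}.
\]
We regard $P$ and $\rho$ as functions of $(t,z)\in[\frac1{64},\frac12]\times[-32,32]$, and put $\rho_w=\rho(\frac1{32},0)$.

\emph{Step 1: the angular variation is small.} The constants in this step do not depend on $\delta$, and we consider derivatives of order at most three. We have $r\asymp4^j$. The derivatives of $r$ are $O(4^j)$, and those involving $z$ are $O(2^j)$. With $Y=\delta^{-2}+r$, we have
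\[
2^j\lesssim\delta Y,\qquad \delta^22^{-j}\lesssim\delta Y^{-1/2}\leq\delta P^{1/2}.
\]
Hence the derivatives of $1/Y$ are $O(P)$, and those involving $z$ are $O(\delta P)$. The middle term of $P$ depends only on $z$. Its first derivative is
\[
O\big(\delta^2|\sin(\theta-\theta_{w_0})|\cdot\delta^22^{-j}\big)=O(\delta P),
\]
and its higher derivatives are $O(\delta^44^{-j})=O(\delta^2P)$. By the chain rule, the derivatives of $\rho$ are $O(\rho)$, and those involving $z$ are $O(\delta\rho)$. In particular, $\log\rho$ has bounded gradient, so $\rho\asymp\rho_w$ on the rectangle. Therefore $\rho(t,z)-\rho(t,0)$ has $C^2$ norm $O(\delta\rho_w)$ as a function of $\eta$.

Multiply this difference by a fixed smooth cutoff that equals $1$ on $R$ and is supported in $\{\frac1{64}<|\eta_1|<\frac12,\ |\eta_2|<\frac12\}$. Call the $\Z^2$-periodic extension $\rho'$. In two dimensions, the $C^2$ norm controls the $\ell^1$ norm of the Fourier coefficients. We fix $\delta$, independently of $w_0$ and $w$, so that the Fourier coefficients of $\rho'$ have $\ell^1$ norm at most $\rho_w/8$. With $\delta$ fixed,
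\[
P(\tfrac1{32},0)\asymp4^{-i}+|\theta_w-\theta_{w_0}|^2+4^{-j},
\]
and so $\rho_w\asymp K(w_0,w)$.

\emph{Step 2: the radial part is diagonally dominant.} For some $c',c''>0$,
\[
F(t):=\rho(t,0)=4^{-3i/4}\Big(\frac{Y}{1+c'Y}\Big)^{3/4},\qquad Y=\delta^{-2}+c''t .
\]
Thus $F$ is increasing and concave, and $tF'(t)\leq\frac34F(t)$. It follows that $F(\frac12)\leq16^{3/4}\rho_w=8\rho_w$.

Let $\tilde F$ equal $F$ on $[\frac1{32},\frac12]$, and equal the tangent line of $F$ at $\frac1{32}$ on $[0,\frac1{32}]$. Then $\tilde F(0)\geq\rho_w/4$. Extend $\tilde F$ to an even $1$-periodic function, which is concave on $[0,1]$. Since $\tilde F'$ is bounded and nonincreasing on $(0,1)$, the Fourier coefficients of $\tilde F$ satisfy
\[
F_l=-\frac1{2\pi l}\int_0^1\tilde F'(t)\sin(2\pi lt)\,dt\leq0,\qquad F_l=O(l^{-2})\qquad(l\neq0).
\]
Put $\lambda_w=F_0\in[0,8\rho_w]$. Evaluating the Fourier series at $0$ gives
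\[
\sum_{l\neq0}|F_l|=\lambda_w-\tilde F(0)\leq\lambda_w-\rho_w/4 .
\]

\emph{Step 3: conclusion.} If $U_w(n)\neq0$, then $\eta=nT_w^{-1}\in R$, and
\[
\rho(n)-\lambda_w=\tilde F(\eta_1)-F_0+\rho'(\eta)=\sum_{l\in\Z^2}u_le^{2\pi\ii\eta l},\qquad \sum_l|u_l|\leq\lambda_w-\tfrac18\rho_w .
\]
By \eqref{eq:Dw}, $D_wM_\rho h-\lambda_wD_wh=\sum_lu_lD_wh(\cdot+l)$, which proves \eqref{eq:dominant}.
\end{proof}

\begin{proposition}\label{prop:local}
Let $Df\in\ell^1$ and let $g$ solve \eqref{eq:exact}. Then, for every wedge $w_0$,
\[
\sum_wK(w_0,w)\|D_w(g-f)\|_1\lesssim\sum_wK(w_0,w)\sigma_w(f).
\]
\end{proposition}

\begin{proof}
Put $h=g-f$, $a_w=\|D_wh\|_1$ and $\sigma_w=\sigma_w(f)$. For $w\in\Lambda_j$, let $S$ be the support of a best $s_j$-term approximation of $D_wf$. Since $N_w(h)=0$, \eqref{eq:wedge} gives $\|(D_wh)_S\|_1\leq a_w/256$; this is trivial for $j>J$, where $S$ is empty. By the triangle inequality on $S$ and on its complement,
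\begin{equation}\label{eq:gain}
\|D_wg\|_1-\|D_wf\|_1\geq a_w-2\|(D_wh)_S\|_1-2\sigma_w\geq\tfrac{127}{128}a_w-2\sigma_w .
\end{equation}
Take $\rho$ from Lemma~\ref{lem:multiplier}. The function $g'=g-\frac18M_\rho h$ is feasible, has the same mean as $g$, and satisfies
\[
D_wg'=\big(1-\tfrac18\lambda_w\big)D_wg+\tfrac18\lambda_wD_wf-\tfrac18\big(D_wM_\rho h-\lambda_wD_wh\big).
\]
Using \eqref{eq:dominant}, \eqref{eq:gain} and $0\leq\lambda_w\leq8\rho_w\leq8$, we obtain
\begin{align*}
8\big(\|D_wg'\|_1-\|D_wg\|_1\big)
&\leq-\lambda_w\big(\tfrac{127}{128}a_w-2\sigma_w\big)+\big(\lambda_w-\tfrac18\rho_w\big)a_w\\
&\leq\rho_w\big(16\sigma_w-\tfrac1{16}a_w\big).
\end{align*}
We sum over $w$, which is allowed since $Df,Dg\in\ell^1$. By minimality of $g$, the sum on the left is nonnegative. Hence $\sum_w\rho_wa_w\leq256\sum_w\rho_w\sigma_w$.
\end{proof}

\subsection{The recovery estimate}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
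For a nonnegative sequence $x=(x_w)$, write $(Kx)_{w_0}=\sum_wK(w_0,w)x_w$ and
\[
\|x\|_*^2=\sum_{i=1}^J2^{i-J}\sum_{w_0\in\Lambda_i}(Kx)_{w_0}^2 .
\]
The functional $\|\cdot\|_*$ is monotone and subadditive. By (S2), the block $\Lambda_i\times\Lambda_j$ of $K$ has column sums $O(1)$. Its row sums are $O(2^{j-i})$ if $j\geq i$, and $O(2^{3(j-i)/2})$, hence also $O(2^{j-i})$, if $j<i$. The block therefore has norm $O(1)$ from $\ell^1$ to $\ell^2$ and, by Schur's test, norm $O(2^{(j-i)/2})$ on $\ell^2$. With $x^{(j)}=(x_w)_{w\in\Lambda_j}$, this gives
\begin{equation}\label{eq:schur}
\|x\|_*\lesssim\sqrt J\sum_{j\geq1}\min\big\{2^{(j-J)/2}\|x^{(j)}\|_2,\ \|x^{(j)}\|_1\big\}.
\end{equation}

\emph{Exact data.} Let $g$ solve \eqref{eq:exact}, and put $h=g-f$ and $a_w=\|D_wh\|_1$. Then $\hat h(0)=0$. For $w_0\in\Lambda_i$ with $i\leq J$, \eqref{eq:wedge} gives
\[
\|D_{w_0}h\|_2\leq2^{(i-J)/2}a_{w_0}\lesssim2^{(i-J)/2}(Ka)_{w_0}.
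\]
Attach each wedge $w$ of scale $j>J$ to a wedge $w_0\in\Lambda_J$ of nearest direction. Then $K(w_0,w)\gtrsim1$, so
\[
\sum_{j>J}\sum_{w\in\Lambda_j}\|D_wh\|_2^2\leq\sum_{w_0\in\Lambda_J}\Big(\sum_{w\text{ attached to }w_0}a_w\Big)^2\lesssim\sum_{w_0\in\Lambda_J}(Ka)_{w_0}^2 .
\]
Together with Proposition~\ref{prop:local}, these bounds yield
\begin{equation}\label{eq:star}
\|g-f\|_2\lesssim\|a\|_*\lesssim\|(\sigma_w(f))_w\|_* .
\end{equation}

\emph{Noisy data.} We absorb the noise into the signal, as in the quotient property argument of \cite{Woj}. Let $g$ solve \eqref{eq:noisy}, and put $e=P_\Omega(g-f)$. Then $\|Ve\|_\nu\leq2\varepsilon$, and $g$ solves \eqref{eq:exact} for the signal $f+e$. If $w\in\Lambda_j$, then $m\nu(n)\lesssim J^32^J16^{-j}$ on the support of $U_w$. Since $\hat e$ is supported in $\Omega$,
\[
x_w:=\|D_we\|_1\leq8^{j/2}\|D_we\|_2\lesssim J^{3/2}2^{(J-j)/2}N_w(e),
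\]
and $x_w=0$ for $j>J+2$. By \eqref{eq:schur} and the Cauchy--Schwarz inequality, $\|x\|_*\lesssim J^{5/2}\varepsilon$. We also have $\|D_we\|_2\lesssim J^{3/2}N_w(e)$, by \eqref{eq:wedge} for $j\leq J$ and by $\|D_we\|_2\leq x_w$ for $j>J$. Hence $\|e\|_2\lesssim J^{3/2}\varepsilon$. Finally, $\sigma_w(f+e)\leq\sigma_w(f)+x_w$, so \eqref{eq:star} applied to $f+e$ gives
\[
\|g-f\|_2\lesssim\|(\sigma_w(f))_w\|_*+\|x\|_*+\|e\|_2 .
\]
The claim follows from \eqref{eq:schur}.
\end{proof}

\subsection{Sample complexity for cartoon-like images}

Let $f=f_0+f_1\chi_B$, and let $\theta(x)$ be the normal direction at $x\in\partial B$. For a Borel set $I$ of directions, let $\mu(I)$ be the length of $\{x\in\partial B:\theta(x)\in I\}$. The next proposition is a wedge-by-wedge form of the classical estimates in \cite{CD,GL07,KL11}. It is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:coeff}
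Let $f\in\cE_\infty(A)$ and $j\geq1$. For $w\in\Lambda_j$ we can write $D_wf=c_w+e_w$, where $\sum_{w\in\Lambda_j}\|c_w\|_2^2\lesssim2^{-8j}$ and
\[
\|e_w\|_1\lesssim2^{-j/2}\int\frac{d\mu(\theta)}{(1+2^j|\theta-\theta_w|)^2},\qquad
\|e_w\|_{2/3}^{2/3}\lesssim\int\frac{d\mu(\theta)}{1+2^j|\theta-\theta_w|}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
We first claim that, for every finite union of intervals $I$,
\begin{equation}\label{eq:gauss}
\mu(I)\lesssim|I|^\alpha .
\end{equation}
This is trivial for $q=\infty$, so let $q<\infty$. Each component of $\partial B$ has length at least $2\pi/A$, so $\partial B\setminus Z$ has $O(1)$ components. On each of them the normal turns strictly monotonically, through an angle of at most $A^2$. Every direction is thus attained $O(1)$ times, and $\int_{\theta^{-1}(I)}|\kappa|\lesssim|I|$. Treating the points within distance $\delta\leq1$ of $Z$ separately, we get $\mu(I)\lesssim\delta+\delta^{2-q}|I|$. The choice $\delta=(|I|/\pi)^\alpha$ proves \eqref{eq:gauss}.

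The directions $\theta_w$, $w\in\Lambda_j$, cut $\R/\pi\Z$ into half-open intervals of length $\asymp2^{-j}$. Let $\mu^{(j)}$ be the vector of their $\mu$-measures. By \eqref{eq:gauss}, its $l$-th largest entry is $O(l^{\alpha-1}2^{-\alpha j})$. Therefore
\begin{equation}\label{eq:munorms}
\begin{aligned}
\|\mu^{(j)}\|_2&\lesssim2^{-j/2},&\|\mu^{(j)}\|_3&\lesssim2^{-2j/3}&&\text{if }q=2,\\
\|\mu^{(j)}\|_2&\lesssim\sqrt j\,2^{-\alpha j},&\|\mu^{(j)}\|_3&\lesssim2^{-\alpha j}&&\text{if }3\leq q\leq\infty .
\end{aligned}
\end{equation}
The matrix $((1+2^j|\theta_w-\theta_{w'}|)^{-a})_{w,w'\in\Lambda_j}$ has row and column sums $O(1)$ for $a=2$ and $O(j)$ for $a=1$. The same bounds hold for its norm on every $\ell^p$, $p\geq1$. Also, $\|c_w\|_1\leq8^{j/2}\|c_w\|_2$ and $\|c_w\|_{2/3}\leq8^j\|c_w\|_2$. With sums over $w\in\Lambda_j$, Proposition~\ref{prop:coeff} gives
\begin{gather*}
\Big(\sum_w\|D_wf\|_{2/3}^2\Big)^{1/2}\lesssim j^{3/2}\|\mu^{(j)}\|_3^{3/2}+2^{-j},\\
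\Big(\sum_w\|D_wf\|_1^2\Big)^{1/2}\lesssim2^{-j/2}\big(\|\mu^{(j)}\|_2+4^{-j}\big),\qquad
\sum_w\|D_wf\|_1\lesssim2^{-j/2}.
\end{gather*}
In particular $Df\in\ell^1$. We always have $\sigma_w(f)\leq\|D_wf\|_1$, and for $j\leq J$ Stechkin's inequality \cite[Proposition 2.3]{FR} gives $\sigma_w(f)\leq s_j^{-1/2}\|D_wf\|_{2/3}$. So the $j$-th minimum $\Gamma_j$ in \eqref{eq:recovery} satisfies
\begin{align}
\Gamma_j&\lesssim j^{3/2}2^{j-J}\|\mu^{(j)}\|_3^{3/2}+2^{-J}\qquad(j\leq J),\label{eq:a}\\
\Gamma_j&\lesssim2^{-J/2}\big(\|\mu^{(j)}\|_2+4^{-j}\big),\label{eq:b}\\
\Gamma_j&\lesssim2^{-j/2}.\label{eq:c}
\end{align}
We use \eqref{eq:a} for $j\leq j_*:=J/(2-\alpha)$ and \eqref{eq:b} for $j_*<j\leq2J$, together with \eqref{eq:munorms}. If $q=2$, then $j_*=J$ and both bounds are $O(J^{3/2}2^{-J})$. If $q\geq3$, they are $O(J^{3/2}2^{-\beta_qJ})$, because $\alpha\leq\frac12$ and
\[
J-\big(1-\tfrac32\alpha\big)j_*=\tfrac12J+\alpha j_*=\beta_qJ .
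\]
By \eqref{eq:c}, the scales $j>2J$ contribute $O(2^{-J})$ in total. Theorem~\ref{thm:recovery} now gives $\|g-f\|_2\lesssim J^32^{-\beta_qJ}+J^{5/2}\varepsilon$. It remains to use $2^{-J}\asymp J^4/m$ and $J\asymp\log m$.
\end{proof}

\section{Obstacles to faster recovery}\label{sec:lower}

In this section $\Omega$ is an arbitrary set of at most $m$ frequencies.

\subsection{A two-point inequality}

For $z,z'\in\C$, let $\Theta(z,z')=|z|+|z'|-|z+z'|$. This function is nonnegative and $2$-Lipschitz in each variable. It equals $2\min\{|z|,|z'|\}$ for real numbers of opposite signs.

\begin{lemma}\label{lem:two}
Let $g^\pm$ solve \eqref{eq:exact} for the signals $f^\pm$. For every set $\Delta$ of shearlet indices,
\[
\sum_{(w,k)\in\Delta}\Theta\big(D_wg^+(k),D_wg^-(k)\big)\leq\|DP_\Omega(f^+-f^-)\|_1 .
\]
\end{lemma}

\begin{proof}
Since $Q_\Omega$ is a seminorm, $2Q_\Omega(f^\pm)\leq Q_\Omega(f^++f^-)+Q_\Omega(f^+-f^-)$. Averaging these two inequalities gives
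\[
\|Dg^+\|_1+\|Dg^-\|_1\leq\|D(g^++g^-)\|_1+\|DP_\Omega(f^+-f^-)\|_1 .
\]
This is the claim with the sum taken over all coefficients, and each term of that sum is nonnegative.
\end{proof}

We therefore look for two images that have many coefficients of opposite signs, but whose difference is small on $\Omega$.

\subsection{Construction of the test images}

Fix $3\leq q\leq\infty$. Let $E(x_2)=x_2^q$, or $E=0$ if $q=\infty$. Choose a smooth domain $B_0\Subset(-\frac14,\frac14)^2$ that coincides with $\{x_1<E(x_2)\}$ in $(-\frac1{16},\frac1{16})^2$. If $q<\infty$, we close up this arc by a curve whose curvature has only simple zeros, so that $\partial B_0$ has type $q$.

Fix $\phi\in C_c^\infty(-1,1)$ with $0\leq\phi\leq1$ and $\phi=1$ on $[-\frac12,\frac12]$. For a large integer $j$ and $0\leq t\leq2$, put
\[
L=\tfrac1{32}2^{-\alpha j},\qquad E_t(x_2)=E(x_2)+t\,4^{-j}\phi(x_2/L).
\]
Since $\alpha\leq\frac12$, we have $L\gtrsim2^{-j/2}$. For each fixed $a\geq0$,
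\begin{equation}\label{eq:flat}
\Big|\frac{d^a}{dz^a}E_t(Lz)\Big|\lesssim2^{-j}L,\qquad|z|\leq1 .
\end{equation}
Let $B_t$ be obtained from $B_0$ by replacing the graph of $E$ with that of $E_t$. Our test images are the sheared copies
\[
f_{p,t}(x)=\chi_{B_t}(x_1+px_2,x_2),\qquad|p|\leq\tfrac12 .
\]
They belong to $\cE_q(A_q)$ for some $A_q$ and all large $j$. Indeed, $E_t''-E''$ is $O(4^{-j}L^{-2})$ and is supported in $L/2\leq|x_2|\leq L$. If $q<\infty$, then $|E''|\asymp L^{q-2}$ there, and $4^{-j}=o(L^q)$. Hence the curvature changes by a factor $1+o(1)$. The shears change lengths and curvatures by bounded factors.

\begin{lemma}\label{lem:signs}
There is $c>0$ such that the following holds for all large $j$ and all $|p|\leq\frac12$. There are $t_0\in\{0,\frac12\}$ and a set $\Delta$ of shearlet indices with $|\Delta|\asymp L2^j$ such that
\[
D_wf_{p,t_0}(k)\leq-c\,8^{-j/2},\qquad D_wf_{p,t_0+1}(k)\geq c\,8^{-j/2},\qquad(w,k)\in\Delta .
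\]
\end{lemma}

\begin{proof}
Fix an integer $k_2$ with $|k_2|\leq L2^j/4$. Put $\bar x=2^{-j}k_2$ and $\bar p=p-E'(\bar x)$, so that $|\bar p|\leq\frac34$ for large $j$. At most two integer translates of $v$ are nonzero at a given point. Hence there is an integer $\ell$ such that $u=2^j\bar p-\ell$ satisfies $v(u)\geq2^{-1/2}$. Then $|u|\leq1$ and $|\ell|<2^j$. Let $w=(j,\ell,1)$, and for $k=(k_1,k_2)$ define
\[
\tau=t+\tau_0-k_1,\qquad \tau_0=4^jE(\bar x)+(\ell-2^jp)k_2 .
\]
Assume that $|\tau|\leq1$, and substitute $x=T_w^{-1}(y+k)$. As $j\to\infty$, we have $L2^j\to\infty$ and $\sup_{[-L,L]}|E''|\to0$. So, for $y$ in a fixed bounded set and large $j$, we have $\phi(x_2/L)=1$, and Taylor's formula gives
\[
4^j\big(x_1+px_2-E_t(x_2)\big)=y_1+uy_2-\tau+o(1).
\]
The functions $\Psi_w$ decay rapidly, uniformly in $w$. Therefore, uniformly in all parameters,
\[
8^{j/2}D_wf_{p,t}(k)=\int_{y_1+uy_2<\tau}\Psi_w(y)\,dy+o(1).
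\]
As a function of $\tau$, the integral vanishes at $-\infty$, and its derivative has Fourier transform $\hat\Psi_w(\zeta,u\zeta)=v(u)W(\zeta,\bar p\zeta)$. Hence it equals
\[
v(u)\int_\R W(\zeta,\bar p\zeta)\,\frac{\sin(2\pi\zeta\tau)}{2\pi\zeta}\,d\zeta ,
\]
which is odd in $\tau$. For $\frac14\leq\tau\leq\frac34$ and $\frac1{16}\leq|\zeta|\leq\frac12$, the fraction is bounded below by a positive constant. Moreover, $W\geq0$ does not vanish identically on any ray from the origin, so $\int W(\zeta,\bar p\zeta)\,d\zeta\gtrsim1$ by compactness. Both inequalities of the lemma thus hold whenever $t_0+\tau_0-k_1\in[-\frac34,-\frac14]$.

For each $k_2$, such an integer $k_1$ exists for at least one $t_0\in\{0,\frac12\}$. One value of $t_0$ therefore works for at least half of the $k_2$. These $k_2$ are distinct modulo $2^j$, so they give distinct shearlet indices.
\end{proof}

\subsection{Averaging over the orientation}

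\begin{lemma}\label{lem:average}
Let $t_0\in\{0,\frac12\}$ and $d_p=f_{p,t_0+1}-f_{p,t_0}$. For all large $j$, uniformly in $\Omega$,
\[
\int_{-1/2}^{1/2}\|DP_\Omega d_p\|_1\,dp\lesssim(mL)^{1/2}8^{-j/2}.
\]
\end{lemma}

\begin{proof}
For $i\geq1$, put $\delta_i=2^{-i}+2^{-j}+4^{-i}/L$ and $h_i=4^{-\max\{i,j\}}$. For $n\in\Z^2$ with $4^{i-2}\leq\|n\|_\infty\leq4^i$, let
\[
\omega_p(n)=1+\frac{|n_2-pn_1|}{4^i\delta_i}.
\]
We claim that
\begin{equation}\label{eq:average}
\int_{-1/2}^{1/2}\omega_p(n)^2|\hat d_p(n)|^2\,dp\lesssim4^{-i}Lh_i^2 .
\end{equation}
We have $\hat d_p(n)=\hat G(n_2-pn_1)$, where $G$ is supported in $[-L,L]$ and given by
\[
G(x)=e^{-2\pi\ii n_1E_{t_0}(x)}\int_0^{4^{-j}\phi(x/L)}e^{-2\pi\ii n_1y}\,dy
=4^{-j}\phi(x/L)\int_{t_0}^{t_0+1}e^{-2\pi\ii n_1E_t(x)}\,dt .
\]

Suppose first that $|n_1|\geq|n_2|$, so that $|n_1|\asymp4^i$. The first expression for $G$ and \eqref{eq:flat} give $|G|\lesssim h_i$ and
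\[
|G'|\lesssim4^i2^{-j}h_i+4^{-j}/L\lesssim4^i\delta_ih_i .
\]
In the last step, $4^{-j}/L=h_i/L$ if $i\leq j$, and $4^{-j}/L\lesssim2^{-j}=4^i2^{-j}h_i$ if $i>j$. The substitution $\zeta=n_2-pn_1$ and Plancherel's theorem now give \eqref{eq:average}.

Suppose next that $|n_1|<|n_2|$, so that $|n_2-pn_1|\asymp4^i$. Use the second expression for $G$ and substitute $x=Lz$. By \eqref{eq:flat}, for large $j$, the phase $n_1E_t(Lz)+(n_2-pn_1)Lz$ has first derivative of size $\asymp4^iL$ and higher derivatives $O(4^iL)$. Three integrations by parts, together with the trivial bound, give $|\hat d_p(n)|\lesssim4^{-j}L(1+4^iL)^{-3}$. Since $\omega_p(n)\lesssim1+4^iL$ and $4^iL\gtrsim4^{i-j}$, we obtain
\[
\omega_p(n)|\hat d_p(n)|\lesssim L(4^iL)^{-1/2}\cdot4^{-j}(1+4^iL)^{-1}\lesssim2^{-i}L^{1/2}h_i .
\]
This proves \eqref{eq:average}.

For $w\in\Lambda_i$, put $\omega_{p,w}=1+|\theta_w-\arctan p|/\delta_i$. By (S2) and $\delta_i\geq2^{-i}$, we have $\sum_{w\in\Lambda_i}\omega_{p,w}^{-2}\lesssim2^i\delta_i$, and $\omega_{p,w}\lesssim\omega_p(n)$ whenever $U_w(n)\neq0$. Two applications of the Cauchy--Schwarz inequality and \eqref{eq:Dw} give
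\[
\sum_{w\in\Lambda_i}\|D_wP_\Omega d_p\|_1\lesssim8^{i/2}(2^i\delta_i)^{1/2}
\Big(\sum_{\substack{n\in\Omega\\4^{i-2}\leq\|n\|_\infty\leq4^i}}\omega_p(n)^2|\hat d_p(n)|^2\Big)^{1/2}.
\]
By \eqref{eq:average} and $|\Omega|\leq m$, the integral of the right-hand side over $p$ is $O((mL)^{1/2}2^i\delta_i^{1/2}h_i)$. Since $L^{-1/2}\lesssim2^{j/4}$,
\[
\sum_{i\geq1}2^i\delta_i^{1/2}h_i\leq\sum_{i\geq1}\big(2^{i/2}+2^{i-j/2}+L^{-1/2}\big)4^{-\max\{i,j\}}\lesssim8^{-j/2}.
\]
The constant term contributes at most $|\hat d_p(0)|\leq2L4^{-j}$, which is also within the claimed bound.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $3\leq q\leq\infty$, and let $C_1$ be a large constant. Among the integers $j$ large enough for the preceding construction and lemmas, take the smallest with $L4^j\geq C_1m$. Then $2^{(2-\alpha)j}\asymp m$. Adding the bounds of Lemma~\ref{lem:average} for the two values of $t_0$, we find $p$ such that, for both of them,
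\[
\|DP_\Omega d_p\|_1\leq C(mL)^{1/2}8^{-j/2}\leq CC_1^{-1/2}L2^j8^{-j/2}.
\]
For this $p$, take $t_0$ and $\Delta$ from Lemma~\ref{lem:signs}. Set $f^-=f_{p,t_0}$ and $f^+=f_{p,t_0+1}$, and let $g^\pm$ be any corresponding solutions of \eqref{eq:exact}. By Lemma~\ref{lem:two}, the Lipschitz property of $\Theta$ and Parseval's identity,
\[
2c|\Delta|8^{-j/2}-2|\Delta|^{1/2}\big(\|g^+-f^+\|_2+\|g^--f^-\|_2\big)\leq CC_1^{-1/2}L2^j8^{-j/2}.
\]
Since $|\Delta|\asymp L2^j$, we can fix $C_1$ so that the right-hand side is at most $c|\Delta|8^{-j/2}$. By \eqref{eq:beta},
\[
\max_\pm\|g^\pm-f^\pm\|_2\gtrsim|\Delta|^{1/2}8^{-j/2}\asymp2^{-(1+\alpha/2)j}\asymp m^{-\beta_q}.
\]

For $q=2$ we use the classical bump construction. Let $N=\lceil2\sqrt m\rceil$ and divide the square into $N^2$ equal cells. Place in each cell a rescaled copy of a fixed smooth bump, of height $cN^{-2}$ and with $C^2$ norm at most $1$. Consider the linear combinations of these bumps, with coefficients in $[-1,1]$, whose Fourier coefficients vanish on $\Omega$. The coefficient vectors form the intersection of a cube with a subspace of codimension at most $2m$. A vertex of this polytope has at least $N^2-2m\geq N^2/2$ entries equal to $\pm1$. The corresponding function $f_0$ satisfies $\|f_0\|_2\gtrsim N^{-2}\asymp m^{-1}$. The images $\pm f_0$ belong to $\cE_2(A)$, with $f_1=0$ and $B$ a fixed disk, and they have the same data. Hence the error is at least $\|f_0\|_2$ for one of them.
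\end{proof}

\begin{remark}
For $q=\infty$ we may take $B_0$ convex with one flat side. All test domains are then star-shaped, with radial functions bounded in $C^2$. After a translation and multiplication by a small constant, the test images belong to the class $\mathcal E^2(A)$ of \cite[Appendix C]{AFG} for large $A$. The lower bound $m^{-1/2}$ therefore holds for that class as well.
\end{remark}

\section{Conclusions}

For shearlet $\ell^1$-analysis minimization, the quadratic sample complexity found in \cite{AFG} is the true worst case, and it is already forced by a smooth edge with a straight segment. For edges of finite type the exponent is strictly smaller than two, and for edges of non-vanishing curvature it is one. The disks used in the experiments of \cite{AFG} belong to this last class, although our constants and logarithms are too large to make a prediction at the resolution used there.

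The results have three limitations. We have not determined the power of the logarithm. The proofs use bandlimited Parseval shearlets and do not cover compactly supported systems. Finally, for $q\geq3$ the lower bounds concern problem \eqref{eq:exact} with frequencies chosen independently of the image, and they do not restrict other reconstruction methods.

\appendix

\section{Shearlet coefficients of cartoon-like images}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:coeff}]
By symmetry, we may assume that $w=(j,\ell,1)$. For $0\leq r\leq3$, let $\Psi^{(r)}$ have Fourier transform $(2\pi\ii\eta_1)^{-r}\hat\Psi_w(\eta)$. By (S3), these real functions are bounded in the Schwartz space uniformly in $w$, and $\partial_1\Psi^{(r+1)}=\Psi^{(r)}$. For $k\in\Z^2$, put $\psi_k^{(r)}(x)=8^{j/2}\Psi^{(r)}(T_wx-k)$. Let $\gamma(t)$ parametrize the positively oriented boundary $\partial B$ by arc length. Applying Green's formula twice, we get
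\[
\int_Bf_1\psi^{(0)}_k\,dx=e(k)+16^{-j}\int_B(\partial_1^2f_1)\,\psi_k^{(2)}\,dx,
\]
where
\begin{equation}\label{eq:edge}
e(k)=2^{-j/2}\int_{\partial B}\Big[f_1(\gamma)\Psi^{(1)}(T_w\gamma-k)-4^{-j}\partial_1f_1(\gamma)\Psi^{(2)}(T_w\gamma-k)\Big]\dot\gamma_2\,dt .
\end{equation}
Define $e_w$ by summing $e$ over the cosets of $T_w\Z^2$. This operation does not increase $\|\cdot\|_1$ or $\|\cdot\|_{2/3}$.

\emph{The smooth part.} We also integrate by parts twice in the term containing $f_0$. This shows that $c_w=D_wf-e_w$ consists of the inner products of $F=\partial_1^2f_0+\chi_B\partial_1^2f_1$ with the periodizations of $16^{-j}\psi_k^{(2)}$. The computation in \eqref{eq:Dw} gives $\|c_w\|_2\lesssim16^{-j}\|D_wF\|_2$. Since $\|F\|_2\lesssim1$, the bound on $c_w$ follows.

\emph{The edge part.} Let $u=2^j\dot\gamma_1+\ell\dot\gamma_2$, and write $\langle x\rangle=(1+|x|^2)^{1/2}$. Then
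\[
T_w\dot\gamma=2^j(u,\dot\gamma_2)^T,\qquad|\dot u|\lesssim2^j,\qquad\langle u\rangle\asymp1+2^j|\theta(\gamma)-\theta_w|\lesssim2^j .
\]
We claim that
\begin{equation}\label{eq:pointwise}
|e(k)|\lesssim2^{-j/2}\int_{\partial B}\langle u\rangle^{-2}\langle T_w\gamma-k\rangle^{-4}\,dt .
\end{equation}
The second term in \eqref{eq:edge} satisfies this bound because $4^{-j}\lesssim\langle u\rangle^{-2}$.

For the first term, say that $a\in C^1(\partial B)$ has \emph{order} $r$ if $|a|\lesssim\langle u\rangle^{-r}$ and $2^{-j}|\dot a|\lesssim\langle u\rangle^{-r-1}$. Orders add under multiplication. The functions $f_1(\gamma)$ and $\dot\gamma_2$ have order $0$, and $\omega=u\langle u\rangle^{-2}$ has order $1$. For a Schwartz function $G$ evaluated at $T_w\gamma-k$, we have $2^{-j}\frac d{dt}G=u\partial_1G+\dot\gamma_2\partial_2G$. Using $1=\omega u+\langle u\rangle^{-2}$ and integrating by parts along the closed curves, we find
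\[
\int_{\partial B}a\,\partial_1G\,dt=\int_{\partial B}\Big[a\langle u\rangle^{-2}\partial_1G-2^{-j}\frac{d(a\omega)}{dt}\,G\Big]dt-\int_{\partial B}a\omega\dot\gamma_2\,\partial_2G\,dt .
\]
If $a$ has order $r\geq0$, then the coefficients in brackets are $O(\langle u\rangle^{-2})$, and $a\omega\dot\gamma_2$ has order $r+1$. Apply this identity with $a=f_1(\gamma)\dot\gamma_2$ and $G=\Psi^{(2)}$. Then apply it to the last integral, with $G=\partial_2\Psi^{(3)}$. All the resulting coefficients are $O(\langle u\rangle^{-2})$, which proves \eqref{eq:pointwise}.

Summing \eqref{eq:pointwise} over $k$ gives the bound on $\|e_w\|_1$. For the last bound, cut $\partial B$ into arcs $I$ of length $\asymp2^{-j}$. On each arc $u$ varies by $O(1)$, so $\langle u\rangle\asymp d_I$ for an integer $d_I\geq1$. Cut $I$ into $d_I$ equal subarcs. The image of a subarc under $T_w$ lies within distance $O(1)$ of some point $y$. Its contribution to \eqref{eq:pointwise} is therefore $O(2^{-3j/2}d_I^{-3}\langle y-k\rangle^{-4})$. Since $\|\cdot\|_{2/3}^{2/3}$ is subadditive and $\sum_k\langle y-k\rangle^{-8/3}\lesssim1$,
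\[
\|e\|_{2/3}^{2/3}\lesssim\sum_Id_I\cdot2^{-j}d_I^{-2}\lesssim\int_{\partial B}\langle u\rangle^{-1}\,dt .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABK} B. Adcock, S. Brugiapaglia and M. King-Roskamp, Do log factors matter? On optimal wavelet approximation and the foundations of compressed sensing, \emph{Found. Comput. Math.} 22 (2022). arXiv:1905.10028.

\bibitem{AHPR} B. Adcock, A. C. Hansen, C. Poon and B. Roman, Breaking the coherence barrier: a new theory for compressed sensing, \emph{Forum Math. Sigma} 5 (2017).

\bibitem{AFG} G. S. Alberti, A. Felisi and I. G\"uleken, On the sample complexity of Fourier compressed sensing: wavelets versus shearlets, arXiv:2607.20020 (2026).

\bibitem{BDJR} S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut, Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs, \emph{Appl. Comput. Harmon. Anal.} 53 (2021). arXiv:2005.06994.

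\bibitem{CD} E. J. Cand\`es and D. L. Donoho, New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities, \emph{Comm. Pure Appl. Math.} 57 (2004).

\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{GL07} K. Guo and D. Labate, Optimally sparse multidimensional representation using shearlets, \emph{SIAM J. Math. Anal.} 39 (2007).

\bibitem{GL13} K. Guo and D. Labate, The construction of smooth Parseval frames of shearlets, \emph{Math. Model. Nat. Phenom.} 8 (2013).

\bibitem{KNW} F. Krahmer, D. Needell and R. Ward, Compressive sensing with redundant dictionaries and structured measurements, \emph{SIAM J. Math. Anal.} 47 (2015). arXiv:1501.03208.

\bibitem{KW} F. Krahmer and R. Ward, Stable and robust sampling strategies for compressive imaging, \emph{IEEE Trans. Image Process.} 23 (2014).

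\bibitem{KL11} G. Kutyniok and W.-Q Lim, Compactly supported shearlets are optimally sparse, \emph{J. Approx. Theory} 163 (2011). arXiv:1002.2661.

\bibitem{KL18} G. Kutyniok and W.-Q Lim, Optimal compressive imaging of Fourier data, \emph{SIAM J. Imaging Sci.} 11 (2018). arXiv:1510.05029.

\bibitem{Li} D. Li, On a frequency localized Bernstein inequality and some generalized Poincar\'e-type inequalities, \emph{Math. Res. Lett.} 20 (2013). arXiv:1212.0183.

\bibitem{Poon} C. Poon, Structure dependent sampling in compressed sensing: theoretical guarantees for tight frames, \emph{Appl. Comput. Harmon. Anal.} 42 (2017). arXiv:1505.05291.

\bibitem{Siegel} J. W. Siegel, Nearly optimal bounds on the Fourier sampling numbers of Besov spaces, arXiv:2508.13991 (2025).

\bibitem{Woj} P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, \emph{Found. Comput. Math.} 10 (2010).

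\end{thebibliography}

\end{document}
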